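# Kullback–Leibler Barycenters and the Minimax Risk of Convex Statistical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a $d$-dimensional linear functional over an arbitrary convex, dominated family of distributions. For $d=1$, Donoho and Liu showed that the two-point lower bound gives the minimax rate. We prove a counterpart in every dimension. The minimax risk is determined by a modulus built from Kullback–Leibler barycenters of single observations, up to a factor polylogarithmic in $d$ for every $\ell_p$ norm and a factor $e^{O(\sqrt{\log d})}$ for every norm. Thus Fano's method is nearly sharp for all such problems, and also for Gaussian linear inverse problems with arbitrary bounded convex constraints. The same barycenters give the sample complexity of testing $K$ simple or convex hypotheses up to a factor $\log\log K$, in place of the classical $\log K$. Examples show that some power of $\log d$ is necessary and that the factor $\log\log K$ is sharp. The proofs iterate the barycenter description of adversarial cross-entropy risk.

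## 1 Introduction

This paper concerns minimax problems of the form
$$R_n:=\inf_{\hat T}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\big\|\hat T(X_1,\dots,X_n)-T\theta\big\|,\tag{1}$$
where the observations are independent with law $P_\theta$ and $\|\cdot\|$ is a norm on $\mathbb R^d$. The model is *convex*: $\Theta$ is a convex set, and both $P_\theta$ and $T\theta$ are affine in $\theta$. This covers linear features of a density under convex shape or smoothness constraints, deconvolution, mixture models, and estimation from contaminated data.

For $d=1$, problem (1) has a general solution. Donoho and Liu [6] showed that $R_n$ has the order of the largest value of $|T\theta-T\theta'|$ over pairs of laws at Hellinger distance at most $n^{-1/2}$; see also [14, 21]. A problem with $n$ observations thus reduces to the geometry of a single observation.

For $d>1$, two points are not enough. The usual replacement is Fano's method, which uses many parameters with separated values of $T$ and with laws close to a common center. Under regularity conditions it is sharp when the loss is the statistical distance of the model itself. For other losses, matching estimators have been constructed one class of problems at a time. To our knowledge, the general question has remained open:

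*Is Fano's method nearly sharp for every convex model, every linear functional, and every norm?*

The best general comparison we know applies the scalar theorem to each coordinate, and it loses a factor $\sqrt d$ already for the Euclidean norm. There is a parallel gap in testing, where pairwise Hellinger distances determine the sample complexity of $K$ hypotheses only up to a factor $\log K$.

Our approach comes from the work of C. A. García Trillos and N. García Trillos [9] on adversarial classification with general losses. For probability measures $P_1,\dots,P_M$ and a probability vector $m$, define the *barycenter value*
$$\mathcal B_m(P_1,\dots,P_M):=\min_\lambda\sum_i m_i\,\mathrm{KL}(P_i|\lambda),\tag{2}$$
where $\lambda$ ranges over probability measures. We omit $m$ when it is uniform. The minimum is attained at $\sum_i m_iP_i$. It equals the mutual information between a label $Y\sim m$ and an observation $X\sim P_Y$. Hence the least cross-entropy of a soft classifier $f$ is
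$$\min_f\sum_i m_i\int-\log f_i\,dP_i=H(m)-\mathcal B_m(P_1,\dots,P_M).\tag{3}$$

We take two ideas from [9]. First, prescribed loss levels can be met against an adversary precisely when a scalar inequality holds for *every* weight vector $m$ [9, Theorem 3]. Second, for the cross-entropy the adversary's problem is a barycenter problem [9, Corollary 10].

Our observation is that, in a convex model, past data act on the next observation as such an adversary. They change the weights, and they replace the class-conditional laws by other members of the model. An inequality valid for all weights and all adversaries can therefore be used again after every observation. The entropy of the label then decays geometrically, so the price of starting with $K$ labels is only $\log\log K$.

### 1.1 Main results

**Assumption 1.** $\Theta$ is a nonempty convex subset of a real vector space. The maps $\theta\mapsto P_\theta$ and $T:\Theta\to\mathbb R^d$ are affine, $T$ is bounded, and all $P_\theta$ are absolutely continuous with respect to one probability measure $\nu$.

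For $t\ge1$, define the *barycentric modulus*
$$\omega(t):=\sup\Big\{\min_{i\ne j}\|T\theta_i-T\theta_j\|\ :\ M\ge2,\ \theta_1,\dots,\theta_M\in\Theta,\ \mathcal B(P_{\theta_1},\dots,P_{\theta_M})\le\frac{\log M}{t}\Big\}.\tag{4}$$
It involves only one observation. Throughout, $L:=\lceil2\log_2d\rceil+6$.

**Theorem 2.** *Under Assumption 1, $R_n\ge\omega(n)/56$ for every $n\ge1$. Conversely:*

1. *For the Euclidean norm, $R_{16Ln}\le4\sqrt L\,\omega(n)$ and $R_n\le128L^{3/2}\omega(n)$.*
2. *For every norm, $R_n\le e^{C\sqrt L}\,\omega(n)$.*
3. *For the $\ell_p$ norm, $R_n\le C_pL^2\omega(n)$ if $1<p\le\infty$, and $R_n\le CL^3\omega(n)$ if $p=1$.*

*Here $C$ is universal and $C_p$ depends only on $p$.*

The lower bound is Fano's inequality. The upper bounds are the new content. Their factors do not depend on $n$, on the sample space, or on the dimension of $\Theta$. No bound on likelihood ratios is required.

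**Remark 3.** Section 3.2 gives Euclidean examples with $R_n\ge c\sqrt{\log d}\,\omega(n)$, so a power of $\log d$ cannot be avoided. We do not determine the best power. We also do not know whether a polylogarithmic factor suffices for every norm.

**Remark 4.** Suppose instead that $T$ takes values in a Hilbert space and that $T(\Theta)$ is covered by at most $e^h$ balls of radius $\omega(n)$. The proof then gives $R_{CL'n}\le C\sqrt{L'}\,\omega(n)$ with $L'=\lceil\log(2+h)\rceil$.

We turn to testing. Let $\mathcal C_1,\dots,\mathcal C_K$, $K\ge2$, be nonempty convex sets of probability measures, all dominated by $\nu$. Let $n^*$ be the least $n$ for which a randomized test outputs $i$ with probability at least $3/4$ under $P^{\otimes n}$, for every $i$ and every $P\in\mathcal C_i$.

Define $n^*_{\rm ad}$ in the same way against an adaptive adversary. There, under hypothesis $i$, we only require the conditional law of each observation given the earlier ones to lie in $\mathcal C_i$. Put
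$$\mathcal B(S):=\inf_{P_i\in\mathcal C_i}\mathcal B\big((P_i)_{i\in S}\big),\qquad N:=\max_{S\subseteq\{1,\dots,K\},\ |S|\ge2}\frac{\log|S|}{\mathcal B(S)}\in[1,\infty].\tag{5}$$

**Theorem 5.** *We have*
$$N/6\le n^*\le n^*_{\rm ad}\le\big\lceil4N\log(8\log K)\big\rceil.$$

**Remark 6.** Theorem 5 appears to be new even when each $\mathcal C_i$ is a single distribution. In Section 3.1 we show that the factor $\log\log K$ is necessary in that case. We also show that no formula based on pairwise Hellinger distances can improve on $\log K$.

### 1.2 Main results for some examples of models

#### 1.2.1 Gaussian linear inverse problems

Let $\Theta$ be a bounded convex subset of a Euclidean space, and let $F$ and $T$ be linear maps. We observe $F\theta+G$, with $G$ a standard Gaussian vector. Let $R_G$ be the minimax expected error for $T\theta\in\mathbb R^d$, and define
$$\omega_G:=\sup\Big\{\min_{i\ne j}\|T\theta_i-T\theta_j\|\ :\ M\ge2,\ \theta_i\in\Theta,\ \frac1M\sum_{i=1}^M|F\theta_i-F\bar\theta|^2\le\log M\Big\},$$
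where $\bar\theta$ is the mean of the $\theta_i$.

**Corollary 7 (Gaussian observations).** *For the Euclidean norm,*
$$\omega_G/16\le R_G\le32L\,\omega_G.$$
*The lower bound holds for every norm. Parts 2 and 3 of Theorem 2 hold with $R_G$ and $2\omega_G$ in place of $R_n$ and $\omega(n)$.*

No symmetry of $\Theta$ and no relation between $F$ and $T$ is assumed.

#### 1.2.2 Adversarially perturbed observations

Let $\mu_1,\dots,\mu_K$ be probability measures on a finite metric space. Independent points are drawn from an unknown $\mu_i$. An adversary moves each point by at most $\varepsilon$, knowing $i$, the current point, and all earlier points. Let $R_{\rm ce}(S)$ be the learner-agnostic adversarial cross-entropy risk of [9], for one observation and equally weighted classes in $S$.

**Corollary 8 (Repeated adversarial observations).** *The number of observations needed to identify the class with probability $3/4$ lies between $N/6$ and $\lceil4N\log(8\log K)\rceil$, where*
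$$N=\max_{|S|\ge2}\Big(1-\frac{R_{\rm ce}(S)}{\log|S|}\Big)^{-1}.$$

### 1.3 Related literature

The scalar theory is due to Donoho and Liu [6] and Donoho [5]. It was extended through convex duality by Juditsky and Nemirovski [14] and by Polyanskiy and Wu [21]. For vector-valued targets, [14] proves near-optimality of linear and polyhedral estimates under structural assumptions on the constraint set and the norm. Entropy characterizations for the intrinsic distance of a model go back to Le Cam [17], Birgé [2], and Yang and Barron [25]. Neykov [19] determined the Euclidean rate, up to constants, in the case $F=T=\mathrm{Id}$ of Corollary 7. These works are the closest predecessors of Theorem 2.

For two hypotheses, see [13, 17] for composite tests, [3] for adaptive adversaries, and [20] for sample complexity. Pairwise tests are combined in [11] at the cost of a factor $\log K$. Improving the bounds for many hypotheses is posed as an open question in [4], in a quantum setting; we treat the classical case only. The survey [7] discusses robust tests of more than two hypotheses.

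The barycenter formulation of adversarial classification was introduced for the 0-1 loss in [10] and for general losses in [9]. Without an adversary, (2) is Sibson's information radius [23], and the underlying minimax principle is classical [12]. Proposition 9 below adapts the criterion of [9] to our setting, and we claim no novelty for it.

We borrow three further ideas. Selecting a time at which the next observation carries little information is the pinning argument of [18, 22]. Converting a Bayesian information inequality into a sequential procedure by duality appears in [8, 16]. Geometric decay under sampling has a combinatorial precedent in the sampling of matroids [15].

### 1.4 Outline

Section 2 contains the proofs, except for part 3 of Theorem 2, which is proved in the Appendix. Section 3 evaluates the bounds on examples that show how much can be lost.

*Additional notation.* Logarithms are natural, $H$ is Shannon entropy, $|\cdot|$ is the Euclidean norm, and $X^s=(X_1,\dots,X_s)$.

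## 2 Proofs

### 2.1 Proof of Theorem 2

We begin with the duality criterion.

**Proposition 9.** *Let $V$ be a nonempty compact convex subset of a Euclidean space. For each $i$ in an arbitrary index set, let $P_i\ll\nu$ be a probability measure, let $\ell_i:V\to[0,\infty]$ be convex and lower semicontinuous, and let $\phi_i\in\mathbb R$. For measurable $V$-valued $f$, put $r_i(f)=\int\ell_i(f)\,dP_i$. Suppose that*
$$\inf_f\sum_i m_ir_i(f)\le\sum_i m_i\phi_i\tag{6}$$
*for every finitely supported probability vector $m$. Then a single $f$ satisfies $r_i(f)\le\phi_i$ for all $i$.*

*Proof.* The $V$-valued maps form a weakly compact convex subset of $L^2(\nu)$. Each $r_i$ is convex and, by Fatou's lemma, lower semicontinuous in norm. It is therefore weakly lower semicontinuous. By compactness, it suffices to treat a finite index set.

Let $U$ be the set of real vectors that dominate $(r_i(f))_i$ for some $f$. It is convex, upward closed, and contained in the nonnegative orthant. It is closed by compactness, and nonempty by (6) with uniform $m$.

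If $\phi\notin U$, separation gives $m\ge0$ with $\inf_{u\in U}m\cdot u>m\cdot\phi$. Since $U$ is nonnegative, this remains true after adding a small positive constant to every $m_i$. After normalization it contradicts (6). ∎

We also need two standard inequalities. The second goes back to Wyner [24].

**Lemma 10.**

1. *If a test based on $n$ independent observations distinguishes $P_1,\dots,P_M$, $M\ge2$, with all error probabilities at most $1/4$, then $n\,\mathcal B(P_1,\dots,P_M)\ge\frac16\log M$.*
2. *A random positive integer $\iota$ satisfies $H(\iota)\le2\,\mathbb E\log\iota+\frac12$ and $H(\iota)\le4\,\mathbb E\log\iota+0.08$.*

*Proof.* For a uniform label $Y$, conditional independence and Fano's inequality give
$$n\mathcal B\ge I(Y;X^n)\ge\log M-0.563-\tfrac14\log(M-1)\ge\tfrac16\log M.$$
For part 2, Gibbs' inequality against the law $j^{-p}/\zeta(p)$ gives $H(\iota)\le p\,\mathbb E\log\iota+\log\zeta(p)$. Take $p=2$ and $p=4$. ∎

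**Lemma 11.** *The function $\omega$ is nonincreasing, and $\omega(1)$ is the diameter of $T(\Theta)$. For $t,b\ge1$ and $\theta,\theta'\in\Theta$ with $\mathrm{KL}(P_\theta|P_{\theta'})<\infty$,*
$$\omega(t)\le b\,\omega(bt),\qquad\|T\theta-T\theta'\|\le\omega(t)\big(1+t\,\mathrm{KL}(P_\theta|P_{\theta'})\big).\tag{7}$$

*Proof.* Monotonicity is clear, and every family is admissible in (4) when $t=1$.

Replace each $\theta_i$ in a family by $\bar\theta+(\theta_i-\bar\theta)/b$. This divides the separation by $b$. By convexity of $\mathrm{KL}$, it divides the barycenter value by at least $b$. The first inequality follows.

For the second, put $b=1+t\,\mathrm{KL}(P_\theta|P_{\theta'})$ and $\theta''=\theta'+(\theta-\theta')/b$. Taking $\lambda=P_{\theta'}$ in (2) gives $\mathcal B(P_{\theta'},P_{\theta''})\le1/(2t)\le(\log2)/t$. Hence $\|T\theta-T\theta'\|/b\le\omega(t)$. ∎

If $T$ is constant there is nothing to prove. Otherwise Lemma 11 shows that $\omega$ is positive, which we assume from now on.

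The next lemma passes from uniform weights to arbitrary weights. It says that when the barycenter value is small, the values of $T$ can be approximated by a random variable of small entropy.

**Lemma 12.** *Let $(\theta_y)$ be a finite family in $\Theta$, let $m$ be positive weights summing to one, and let $Y\sim m$. There are points $a_y\in\mathbb R^d$ such that*
$$\|a_y-T\theta_y\|\le\omega(n),\qquad H(a_Y)\le2n\,\mathcal B_m\big((P_{\theta_y})_y\big)+\tfrac12.$$

*Proof.* Put $\lambda=\sum_ym_yP_{\theta_y}$ and $k_y=\mathrm{KL}(P_{\theta_y}|\lambda)$. Scan the indices in nondecreasing order of $k_y$. Select $y$ if $T\theta_y$ is at distance greater than $\omega(n)$ from all previously selected values. Let $y_1,y_2,\dots$ be the selected indices.

For $j\ge2$, the first $j$ selected parameters have separation greater than $\omega(n)$, so they are not admissible in (4). Their barycenter value is at most $k_{y_j}$, by the choice of $\lambda$ in (2). Therefore $\log j\le nk_{y_j}$, and this also holds for $j=1$.

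For each $y$, let $\iota(y)$ be the least $j$ with $\|T\theta_y-T\theta_{y_j}\|\le\omega(n)$. The index $y_{\iota(y)}$ was scanned no later than $y$, so $\log\iota(y)\le nk_y$. Put $a_y=T\theta_{y_{\iota(y)}}$ and apply Lemma 10 to $\iota(Y)$. ∎

By Proposition 9, it will suffice to bound the Bayes risk of every finitely supported prior. Fix such a prior, draw $\theta$ from it, and let $X_1,X_2,\dots$ be conditionally independent with law $P_\theta$.

A *label at time $s$* is an $\mathbb R^d$-valued measurable function $Y$ of $(\theta,X^s)$. All labels used below are bounded. Given $X^s$, a label takes finitely many values, so $H(Y|X^s)$ is finite. A label remains a label at later times, and its conditional entropy does not increase. We write
$$e_q(Y):=\big(\mathbb E\|T\theta-Y\|^q\big)^{1/q}.$$
An estimator is a label of conditional entropy zero. The following proposition, which is the main step, divides the entropy of a label by $b$ at a controlled cost in accuracy. The auxiliary label $Z$ will be constant except in the Appendix.

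**Proposition 13.** *Let $Y,Z$ be labels at time $s$, put $h=H(Y|Z,X^s)$, and let $n\ge1$ and $b\ge2$ be integers. There are a deterministic time $u\in[s,s+2bn)$ and a label $Y'$, which is a function of $(Y,Z,X^u)$, with the following properties. If $W=\mathbb E[T\theta\,|\,Y,Z,X^u]$, then*
$$\|Y'-W\|\le\omega(n),\qquad H(Y'|Z,X^u)\le\frac hb+\frac12,\tag{8}$$
$$\mathbb E\big\|W-\mathbb E[T\theta\,|\,Z,X^u]\big\|\le\omega(n)\Big(1+\frac h{2b}\Big).\tag{9}$$
*Moreover, for every norm and every $q\ge1$,*
$$e_q(W)\le2e_q(Y),\qquad e_q(Y')\le2e_q(Y)+\omega(n),\tag{10}$$
*and for the Euclidean norm,*
$$e_2(Y')^2\le e_2(Y)^2+\omega(n)^2.\tag{11}$$

*Proof.* The quantities
$$I(Y;X_{u+1}|Z,X^u)=H(Y|Z,X^u)-H(Y|Z,X^{u+1}),\qquad s\le u<s+2bn,$$
sum to at most $h$. Choose $u$ for which this information is at most $h/(2bn)$.

Condition on $(Z,X^u)$. Let $m$ be the conditional law of $Y$, and for $m_y>0$ put
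$$\theta_y=\mathbb E[\theta\,|\,Y=y,Z,X^u].$$
This is a finite convex combination, so it lies in $\Theta$. Given $(\theta,X^u)$, the law of $X_{u+1}$ is $P_\theta$. Since the model is affine, the law of $X_{u+1}$ given $(Y=y,Z,X^u)$ is $P_{\theta_y}$, and $W=T\theta_Y$. Consequently
$$\mathbb E\,\mathcal B_m\big((P_{\theta_y})_y\big)=I(Y;X_{u+1}|Z,X^u)\le\frac h{2bn}.\tag{12}$$

Apply Lemma 12 to this family and set $Y'=a_Y$. The construction uses finitely many comparisons of measurable quantities, with ties broken by a fixed ordering of the support of the prior. Thus $Y'$ is measurable, and (8) follows from (12). For (9), apply the second inequality in (7) to $\theta_y$ and $\sum_{y'}m_{y'}\theta_{y'}$, average, and use (12).

Since $W-Y=\mathbb E[T\theta-Y\,|\,Y,Z,X^u]$, Jensen's inequality and the triangle inequality give (10). In the Euclidean case, $T\theta-W$ is orthogonal to every function of $(Y,Z,X^u)$. Hence $e_2(W)\le e_2(Y)$ and $e_2(Y')^2=e_2(W)^2+\mathbb E|W-Y'|^2$, which gives (11). ∎

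The dimension enters only through the following volume estimate.

**Lemma 14.** *For a label $Z$ at time $s$ and $\delta>0$, there is a label $Y$ at time $s$ with*
$$\|T\theta-Y\|\le\delta,\qquad H(Y|Z,X^s)\le2d\log\Big(3+\frac{2e_1(Z)}\delta\Big)+\frac12.$$

*Proof.* Take a maximal subset of $\mathbb R^d$ with pairwise distances greater than $\delta$, and list it as $z_1,z_2,\dots$ by nondecreasing norm. Comparing volumes gives $j\le(1+2\|z_j\|/\delta)^d$.

Let $\iota$ be the least index with $\|T\theta-Z-z_\iota\|\le\delta$, and put $Y=Z+z_\iota$. Then $\log\iota\le d\log(3+2\|T\theta-Z\|/\delta)$. Apply Jensen's inequality and Lemma 10. ∎

*Proof of Theorem 2 (lower bound and parts 1 and 2).*

**Step 1: the lower bound.** Take a family admissible for $\omega(7n)$, with separation $\delta>0$. If $R_n<\delta/8$, round a suitable estimator to the nearest $T\theta_i$. By Markov's inequality the resulting test has errors at most $1/4$, which contradicts Lemma 10. Hence $R_n\ge\omega(7n)/8\ge\omega(n)/56$.

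**Step 2: parameters.** For the Euclidean norm, take
$$b=2,\qquad J=L-1,\qquad\Gamma=\sqrt{J+1}.$$
For a general norm, take
$$J=\lceil\sqrt L\rceil,\qquad b=2^J,\qquad\Gamma=2^{J+1}.$$
In both cases $\Gamma\le2^{J+1}$, and $b^J=2^x$ with $x\ge\max\{J,\,2\log_2d+5\}$. Therefore
$$b^J=2^{(x-5)/2}\,2^{(x+5)/2}\ge2d(J+5)\ge2d\log(3+4\Gamma)+\tfrac52.\tag{13}$$

**Step 3: labels of bounded entropy.** We claim that for every power of two $n$ there is a label $Z_n$ at time $4bJn$ with
$$H(Z_n|X^{4bJn})\le2,\qquad e_1(Z_n)\le\Gamma\omega(n).\tag{14}$$
We argue by induction. Let $Z$ be a fixed point of $T(\Theta)$ if $n=1$, and let $Z=Z_{n/2}$ otherwise. In either case $Z$ is a label at time $s=2bJn$ with conditional entropy at most $2$. By Lemma 11, $e_1(Z)\le2\Gamma\omega(n)$.

Lemma 14 and (13) give a label $Y_0$ with $\|T\theta-Y_0\|\le\omega(n)$ and
$$H(Y_0|X^s)\le H(Z|X^s)+H(Y_0|Z,X^s)\le b^J.$$
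Starting from $Y_0$, apply Proposition 13 successively $J$ times, with a constant auxiliary label. This uses at most $2bJn$ further observations. By (8), the final entropy is at most $1+\frac12\sum_{j\ge0}b^{-j}\le2$. The final error is at most $(2^{J+1}-1)\omega(n)$ by (10), and at most $\sqrt{J+1}\,\omega(n)$ in the Euclidean case by (11). This proves (14).

**Step 4: from labels to estimators.** Apply Proposition 13 once more, with $Y=Z_n$. By (9) and (10), at some time $u\le4b(J+1)n$,
$$\mathbb E\big\|T\theta-\mathbb E[T\theta|X^u]\big\|\le2\Gamma\omega(n)+2\omega(n)\le4\Gamma\omega(n).$$
This holds for every finitely supported prior.

Now use Proposition 9 with index set $\Theta$, the laws of $4b(J+1)n$ observations, the losses $\|v-T\theta\|$, and $V$ the closure of $T(\Theta)$. It gives one estimator with risk at most $4\Gamma\omega(n)$ at every $\theta$. Rounding $n$ up to a power of two, we obtain
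$$R_{Dn}\le4\Gamma\omega(n)\quad\text{for all }n\ge1,\qquad D:=8b(J+1).\tag{15}$$

**Step 5: equal sample sizes.** If $n\ge D$, then $\lfloor n/D\rfloor\ge n/(2D)$, so (15) and (7) give
$$R_n\le4\Gamma\omega(\lfloor n/D\rfloor)\le8D\Gamma\omega(n).$$
If $n<D$, then $R_n\le\omega(1)\le D\omega(n)$. Substituting the parameters of Step 2 proves parts 1 and 2. ∎

For Remark 4, start at time zero with $Y_0$ the center of a covering ball that contains $T\theta$. Its entropy is at most $h$, so $O(L')$ applications of Proposition 13 with $b=2$ reduce it to $2$. Finish as in Step 4, rounding the posterior mean to a center so that $V$ can be taken to be a polytope.

### 2.2 Proof of Theorem 5

*Proof.* Apply Lemma 10 to each family $(P_i)_{i\in S}$ with $P_i\in\mathcal C_i$. This gives $n^*\ge N/6$. Clearly $n^*\le n^*_{\rm ad}$. For the upper bound, assume $N<\infty$ and put $\eta=1/(4N)$.

**Step 1: an inequality for all weights.** Fix a probability vector $m$ and laws $P_i\in\mathcal C_i$, and put $\lambda=\sum_im_iP_i$. Rank the indices in the support of $m$ by nondecreasing $\mathrm{KL}(P_i|\lambda)$, and let $\iota(i)$ be the rank of $i$.

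Applying (5) to the first $\iota(i)$ indices gives $\log\iota(i)\le N\,\mathrm{KL}(P_i|\lambda)$; this is trivial when $\iota(i)=1$. By Lemma 10, $H(m)\le4N\mathcal B_m+0.08$. Thus, for every positive probability vector $w$, Gibbs' inequality gives
$$H(m)-\mathcal B_m\le(1-\eta)H(m)+0.08\,\eta\le\sum_im_i\Big((1-\eta)\log\frac1{w_i}+0.08\,\eta\Big).\tag{16}$$

**Step 2: a robust update.** Use Proposition 9 with indices $(i,P)$, $P\in\mathcal C_i$, with $V$ the simplex, and with losses $-\log v_i$. By convexity of $\mathcal C_i$, the indices with the same $i$ merge into one law $P_i\in\mathcal C_i$. By (3), condition (6) is then (16). Hence there is a soft classifier $f^w$ such that
$$\int-\log f_i^w\,dP\le(1-\eta)\log\frac1{w_i}+0.08\,\eta\qquad\text{for all }i\text{ and all }P\in\mathcal C_i.\tag{17}$$

**Step 3: iteration.** Let $v^0$ be uniform. Given $v^t$, let $w$ be the first positive rational probability vector, in a fixed enumeration, with $w\ge e^{-\eta/25}v^t$. Set $v^{t+1}=f^w(X_{t+1})$. The rounding makes the procedure measurable.

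Under hypothesis $i$ and any adaptive adversary, (17) gives
$$\mathbb E[-\log v_i^{t+1}]\le(1-\eta)\,\mathbb E[-\log v_i^t]+\eta/8.$$
Therefore $\mathbb E[-\log v_i^n]\le e^{-\eta n}\log K+1/8$, which is at most $1/4$ when $n\ge4N\log(8\log K)$. Output an index drawn from $v^n$. The error probability is $\mathbb E[1-v_i^n]\le\mathbb E[-\log v_i^n]\le1/4$. ∎

### 2.3 Proofs of Section 1.2

*Proof of Corollary 7.* Shrink a family admissible for $\omega_G$ by a factor $2$ toward its mean. The corresponding Gaussian laws have barycenter value at most $\frac18\log M$. The argument of Step 1 in the proof of Theorem 2 gives $R_G\ge\omega_G/16$.

For the upper bounds we pass to a convex model. Fix a positive integer $n'\ge\operatorname{diam}(F\Theta)^2$. For a finitely supported probability measure $\pi$ on $\Theta$ with mean $\theta_\pi$, put
$$P_\pi=\int\mathcal N\big(F\theta/\sqrt{n'},I\big)\,d\pi(\theta),\qquad T\pi=T\theta_\pi.$$
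This model satisfies Assumption 1. For point masses $\pi$, the normalized sum of $n'$ observations is sufficient and has law $\mathcal N(F\theta,I)$. Hence $R_G\le R_{n'}$.

By Hoeffding's lemma, $X\sim P_\pi$ satisfies $\log\mathbb E\,e^{\langle z,X-\mathbb EX\rangle}\le|z|^2$ for all $z$. The Donsker–Varadhan inequality then gives
$$\mathrm{KL}(P_{\pi'}|P_\pi)\ge\frac{|F\theta_{\pi'}-F\theta_\pi|^2}{4n'}.$$
So the means $\theta_i$ of a family admissible for $\omega(n)$ satisfy
$$\frac1M\sum_i|F\theta_i-F\bar\theta|^2\le\frac{4n'}n\log M.$$
Shrinking them toward $\bar\theta$ shows that
$$\omega(n)\le2\sqrt{n'/n}\ \omega_G\qquad(n\le n').\tag{18}$$
For the Euclidean norm, take $n$ large and $n'=16Ln$, and use the first bound in part 1 of Theorem 2. For the other norms, take $n=n'$. ∎

*Proof of Corollary 8.* Let $\mathcal C_i$ be the convex set of laws obtained from $\mu_i$ by random displacements of size at most $\varepsilon$. The adversary can generate independent observations from any law in $\mathcal C_i$. Conversely, each clean point is independent of the past, so the conditional law of each observation lies in $\mathcal C_i$.

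The barycenter formula [9, Theorem 7 and Corollary 10], for the $0$-$\infty$ cost and equal weights, states that $R_{\rm ce}(S)=\log|S|-\mathcal B(S)$. Now apply Theorem 5. ∎

## 3 Applications

### 3.1 Testing examples

We first compare two families with identical pairwise Hellinger distances.

- If $P_i=\frac12\delta_0+\frac12\delta_i$, then $\mathcal B(S)=\frac12\log|S|$. Here $N=2$, and two observations suffice.
- If $P_i$ is uniform on $\{z\in\{0,1\}^K:z_i=1\}$, then $\mathcal B(S)\le\log2$. Here $N\ge\log_2K$, so $n^*\ge\frac16\log_2K$.

In both families every pair has Hellinger affinity $1/2$. Pairwise distances thus miss a factor $\log K$ that the barycenters detect.

Next we show that the remaining factor $\log\log K$ is necessary. Let $K=2^k$ with $k\ge4$, and index the hypotheses by $y\in\{0,1\}^k$. An observation is $(a,y_a)$, with $a$ a uniform coordinate. For $Y\sim m$,
$$\mathcal B_m=\frac1k\sum_aH(Y_a)\ge\frac{H(m)}k,$$
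with equality for the uniform law on the cube. Hence $N=k$.

Let $U$ count the coordinates still unseen after $n\le(k-1)\log(k/3)$ observations. Then $\mathbb EU=k(1-1/k)^n\ge3$. The indicators of unseen coordinates are negatively correlated, so $\operatorname{Var}U\le\mathbb EU$ and $\mathbb P(U=0)\le1/3$. Under the uniform prior, any test succeeds with probability at most $\mathbb E\,2^{-U}\le2/3$. Therefore
$$n^*>(k-1)\log(k/3),$$
which has the order of $N\log\log K$.

Now modify the experiment so that each observation also reveals all of $y$ with probability $1/k$. The new barycenter values are
$$\mathcal B_m'=\Big(1-\frac1k\Big)\mathcal B_m+\frac{H(m)}k\in[\mathcal B_m,2\mathcal B_m],$$
but $2k$ observations now suffice. So knowing every barycenter value within a factor $2$, for all weights, cannot determine $n^*$ within a factor $o(\log\log K)$.

### 3.2 An estimation example

In Corollary 7, take $\Theta=[-1,1]^d$, $F=\mathrm{Id}$, $(T\theta)_j=\theta_j/\sqrt j$, and the Euclidean norm. We show that $R_G\ge0.15\sqrt{\log d}$ and $\omega_G\le6$.

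Under the uniform prior on $\{\pm1\}^d$, any estimator gets each sign wrong with probability at least $0.15$. Let $Q$ be the sum of $1/j$ over the wrong signs, and put $h_d=\sum_{j\le d}1/j$. The error is at least $\sqrt Q\ge Q/\sqrt{h_d}$. Hence $R_G\ge0.15\sqrt{h_d}$.

Suppose that an admissible family of size $M$ has separation greater than $6$. More than $M/2$ of its points satisfy $|\theta-\bar\theta|^2\le2\log M$, and we keep only these. Put $k=\lfloor\frac12\log M\rfloor$, adding zero coordinates if $k>d$.

The coordinates beyond $k$ contribute at most $8\log M/(k+1)<16$ to any squared distance between values of $T$. The projections of these values on the first $k$ coordinates are therefore more than $4$ apart. This is impossible if $k=0$, since at least two points were kept.

If $k\ge1$, the projections lie in an ellipsoid with squared semiaxes $4(k+1)/j$. The balls of radius $2$ around them are disjoint and lie in an ellipsoid with squared semiaxes $8(1+(k+1)/j)$. Comparing volumes,
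$$\frac M2<\prod_{j=1}^k\sqrt{2\Big(1+\frac{k+1}j\Big)}=2^{k/2}\binom{2k+1}{k}^{1/2}\le8^{k/2}\le M^{0.52}.$$
This is false, because $k\ge1$ forces $M\ge8$. Hence $\omega_G\le6$.

By (18), the associated convex model has $\omega(n')\le12$ and $R_{n'}\ge0.15\sqrt{\log d}$. This proves the claim in Remark 3.

## 4 Conclusions

In a convex model, barycenters of single observations determine the minimax risk of a vector-valued linear functional, up to factors that grow slowly with the dimension of the target. They also determine the sample complexity of multiple testing up to a sharp factor $\log\log K$. In particular, an adaptive adversary gains at most this factor over one who generates independent observations.

For the Euclidean norm, the worst ratio $R_n/\omega(n)$ lies between the orders $(\log d)^{1/2}$ and $(\log d)^{3/2}$. For general norms, the obstacle to a polylogarithmic bound is the factor $2$ in (10). Our estimators come from duality, and we make no claim that they can be computed efficiently.

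## Appendix A. Proof of part 3 of Theorem 2

Suppose first that the norm satisfies
$$\|x\|^q+\kappa\|y\|^q\le\tfrac12\big(\|x+y\|^q+\|x-y\|^q\big)\tag{19}$$
for some $q\ge2$ and $0<\kappa\le1$. For $\ell_p$, this holds with $(q,\kappa)=(p,1)$ when $2\le p<\infty$, by Clarkson's inequality. It holds with $(q,\kappa)=(2,p-1)$ when $1<p\le2$ [1].

For a bounded random vector $\xi$, write $[\xi]=(\mathbb E\|\xi\|^q)^{1/q}$. Let $\bar\xi$ be a conditional expectation of $\xi$. Applying (19) to $x=(\xi+\bar\xi)/2$ and $y=(\xi-\bar\xi)/2$, and using Jensen's inequality, gives
$$[\xi-\bar\xi]^q\le\frac{2^{q-1}}\kappa\big([\xi]^q-[\bar\xi]^q\big).\tag{20}$$

**Step 1: parameters.** Take $b=2$ and $\Gamma=32^qq(J+1)/\kappa$, where $J$ is the least positive integer with $2^J\ge2d\log(3+4\Gamma)+\frac12$. For every power of two $n$, we construct by induction a label $Z_n$ at time $8(J+2)n$, with conditional entropy at most $2$ and $e_q(Z_n)\le\Gamma\omega(n)$.

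Write $\omega=\omega(n)$. Let $Z$ be a fixed point of $T(\Theta)$ if $n=1$, and $Z=Z_{n/2}$ otherwise. Put $\xi=T\theta-Z$, so that $[\xi]\le2\Gamma\omega$.

**Step 2: reducing the entropy.** At time $u_0=4(J+2)n$, Lemma 14 gives a label $Y_0$ within $\omega$ of $T\theta$, with $H(Y_0|Z,X^{u_0})\le2^J$. Apply Proposition 13 successively $J$ times with auxiliary label $Z$. We obtain labels $Y_j$ at times $u_j\le u_0+4jn$, with $H(Y_J|Z,X^{u_J})\le2$. Define
$$W_j=\mathbb E[T\theta\,|\,Y_j,Z,X^{u_j}],\qquad\widetilde W_j=\mathbb E[T\theta\,|\,Y_j,Z,X^{u_{j+1}}].$$

We have $\|W_0-T\theta\|\le2\omega$. Jensen's inequality gives $[\widetilde W_j-Z]\ge[W_j-Z]$. By (8), $\widetilde W_j$ is within $\omega$ of $Y_{j+1}$. The same is true of $W_{j+1}$, which is the conditional expectation of $\widetilde W_j$ given $(Y_{j+1},Z,X^{u_{j+1}})$. Thus $[W_{j+1}-Z]\ge[W_j-Z]-2\omega$, and
$$[W_J-Z]\ge[\xi]-2(J+1)\omega.$$
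Now (20), with $\bar\xi=W_J-Z$, gives
$$e_q(W_J)^q\le\frac{2^{q-1}}\kappa\,q\,(2\Gamma\omega)^{q-1}\,2(J+1)\omega=\frac{q(J+1)}{2\kappa\Gamma}(4\Gamma\omega)^q\le\Big(\frac{\Gamma\omega}8\Big)^q.$$

**Step 3: closing the induction.** The label $W_J$ satisfies
$$H(W_J|X^{u_J})\le H(Z|X^{u_J})+H(Y_J|Z,X^{u_J})\le4.$$
Two more applications of Proposition 13, with a constant auxiliary label, bring the entropy below $2$. By (10), the resulting label has error at most $\Gamma\omega/2+3\omega\le\Gamma\omega$. It is defined by time $8(J+2)n$, so we may take it as $Z_n$.

Steps 4 and 5 in the proof of Theorem 2 now give $R_n\le CJ\Gamma\omega(n)$.

**Step 4: the $\ell_p$ norms.** For fixed $1<p<\infty$, both $J$ and $\Gamma$ are at most $C_pL$, which proves the claim.

For $\ell_1$, use the $\ell_p$ norm with $p=1+1/L$. The two norms are within a factor $2$ of each other on $\mathbb R^d$. Here $q=2$ and $\kappa=1/L$, so $J\le CL$ and $\Gamma\le CL^2$.

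For $\ell_\infty$, the modulus of each coordinate of $T$ is at most $\omega$. By part 1 with $d=1$, each coordinate has an estimator from $n$ observations with expected error at most $a=C\omega(n)$. Take the coordinatewise median over $2L+1$ independent batches.

For $t\ge8$, Markov's inequality and a union bound show that the largest error exceeds $ta$ with probability at most
$$d\,2^{2L+1}t^{-(L+1)}\le(8/t)^{L+1}.$$
Its expectation is therefore at most $16a$. Step 5 in the proof of Theorem 2 gives $R_n\le CL\,\omega(n)$. ∎
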